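# Truncation Can Bring Back the Deadly Triad in $Q$-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncating value estimates to an interval that contains $Q^*$ is usually regarded as harmless, and Chen, Clarke and Maguluri (2022) combined it with a target network to stabilize linear $Q$-learning. We show that truncation can itself make learning fail. We construct a Bellman complete instance on which the untruncated algorithm converges to $Q^*$, while the truncated one ends with the largest possible error, $2/(1-\gamma)$. Such instances exist exactly when $\gamma^2$ exceeds the smallest action probability of the behavior policy. Raising the truncation level does not restore a guarantee that is uniform in time. We also show that a target network alone is stable whenever the function approximation error is below $\gamma/(1+\gamma)$, and that this constant is optimal.

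## 1. Introduction

$Q$-learning with linear function approximation can diverge (Baird, 1995). Chen, Clarke and Maguluri (2022), henceforth CCM, proposed to freeze the target for $K$ steps and to truncate it at $r=1/(1-\gamma)$. Their Theorem 3.1 bounds the resulting error by vanishing terms plus $\mathcal E_{\rm approx}/(1-\gamma)$, where $\mathcal E_{\rm approx}$ measures how well the features fit the Bellman backups of linear functions. They conclude that the algorithm converges to $Q^*$ under Bellman completeness. They also ask whether the associated fixed-point equation has a unique solution, with the aim of sharpening the bound.

We determine how far a guarantee of this kind can go. Our contributions are the following.

- **A Sharp Threshold for Failure.** Let $p$ be the smallest action probability of the behavior policy. The truncated algorithm is consistent on all Bellman complete instances if and only if $\gamma^2\le p$. Above this threshold it can attain the maximal error with probability tending to one. For uniform exploration over two actions, this happens for every $\gamma>1/\sqrt2$. Hence CCM's bound is false as stated, and their uniqueness question has a negative answer even under completeness.
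- **No Repair by Tuning.** Early stopping fails as soon as $\mathcal E_{\rm approx}$ is positive, however small. A larger truncation level fails on a complete instance with seven states.
- **A Sharp Threshold for Needing Truncation.** Without truncation, divergence is impossible if $\mathcal E_{\rm approx}<\gamma/(1+\gamma)$, and possible just above this value. From that value on, CCM's approximation term is essentially no better than the error of a constant guess.

### 1.1 Related Work

**Bellman Completeness.** Completeness and the inherent Bellman error are standard in the analysis of fitted value iteration (Munos and Szepesvári, 2008; Zanette et al., 2020). Agarwal et al. (2021) prove finite-sample bounds under completeness for untruncated $Q$-learning with a target network and reverse experience replay. Convergence without truncation on complete instances is therefore not our contribution. We add the exact amount of misspecification that stability tolerates.

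**Truncation.** The closest earlier observation is that of Wu et al. (2025). They point out that, under completeness, the backup of a truncated linear function need not be linear, and they design an algorithm that avoids truncation. That observation identifies an obstacle to the analysis. To our knowledge, it was not known that truncation makes an otherwise convergent algorithm fail in this setting, or when it does.

**Counterexamples.** Divergence and non-uniqueness for projected Bellman equations have been studied from Baird (1995) and Tsitsiklis and Van Roy (1996) to Lee and Lim (2026). Mehta and Meyn (2026) obtain several solutions with $Q^*$ in the span of the features, using a behavior policy that depends on the parameter. In our example the behavior policy is fixed, and the untruncated projected iteration is exact value iteration. One ingredient, geometric amplification along poorly covered states, is familiar from Wang, Foster and Kakade (2021).

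**Small Discount Factors.** Contraction for $\gamma^2<p$ follows from the argument of Tsitsiklis and Van Roy (1997), and is akin to the negative drift condition of Melo, Meyn and Ribeiro (2008). It holds for arbitrary features. We show that, once targets are truncated, completeness does not move this threshold.

## 2. Background on RL and $Q$-Learning

Consider a finite MDP with rewards $\mathcal R(s,a)\in[0,1]$, transition kernel $P$ and discount factor $\gamma\in(0,1)$. The Bellman operator is $\mathcal H(Q)=\mathcal R+\gamma P\max_aQ(\cdot,a)$. Its fixed point is $Q^*$, and $V^*=\max_aQ^*(\cdot,a)$. We write $r=1/(1-\gamma)$ and $x_+=\max(x,0)$.

An *instance* consists of an MDP, a feature matrix $\Phi$ with $d$ independent columns and rows $\phi(s,a)^\top$, and a behavior policy $\pi_b$. As in CCM, all instances satisfy the following.

**Assumption 2.1.** Every action has positive probability under $\pi_b$, and the induced state chain is irreducible and aperiodic.

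Let $\mu$ be the stationary distribution, let $D=\mathrm{diag}(\mu(s)\pi_b(a|s))$, and let $\lambda$ be the smallest eigenvalue of $\Sigma=\Phi^\top D\Phi$. Let $\mathrm{Proj}$ be the projection, in the norm $\|x\|_D=(x^\top Dx)^{1/2}$, onto $\mathcal W=\{Q_\theta=\Phi\theta\}$. Write $\lceil\cdot\rceil_\rho$ for componentwise truncation to $[-\rho,\rho]$, and $\lceil\cdot\rceil=\lceil\cdot\rceil_r$. CCM define

$$\mathcal E_{\rm approx}=\sup_{Q\in\mathcal W,\ \|Q\|_\infty\le r}\big\|\lceil\mathrm{Proj}\,\mathcal H(Q)\rceil-\mathcal H(Q)\big\|_\infty .$$

An instance is *complete* if $\mathcal H(\mathcal W)\subseteq\mathcal W$. In that case $Q^*\in\mathcal W$ and $\mathcal E_{\rm approx}=0$.

## 3. Algorithm and Lower Bounds

### 3.1 The Algorithm

> **Algorithm 1** ($Q$-learning with a target network and truncation level $\rho\in[r,\infty]$).
> Set $\hat\theta_0=0$. For $t=0,\dots,T-1$, set $\theta_0=0$ and continue the trajectory of $\pi_b$ for $K$ steps, updating
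> $$\theta_{k+1}=\theta_k+\alpha\,\phi(S_k,A_k)\big(\mathcal R(S_k,A_k)+\gamma V_{\hat\theta_t}(S_{k+1})-\phi(S_k,A_k)^\top\theta_k\big),$$
> where $V_\theta(s)=\max_a\lceil Q_\theta(s,a)\rceil_\rho$. Then set $\hat\theta_{t+1}=\theta_K$. Output $\hat Q_T=\lceil\Phi\hat\theta_T\rceil_\rho$.

The level $\rho=r$ gives CCM's algorithm, and $\rho=\infty$ gives the target network alone. CCM normalize $\|\phi(s,a)\|_1\le1$. Scaling the features by a constant is equivalent to scaling $\alpha$ by its square, so we present our examples without this normalization.

For $V\in\mathbb R^{\mathcal S}$ let $\theta[V]=\Sigma^{-1}\Phi^\top D(\mathcal R+\gamma PV)$. The outer loop is a noisy iteration of $F(\theta)=\theta[V_\theta]$. This map is Lipschitz, and it is bounded if $\rho<\infty$. For $\rho=r$, the solutions of the *truncated projected Bellman equation*

$$Q=\lceil\mathrm{Proj}\,\mathcal H(Q)\rceil\tag{1}$$

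are exactly the vectors $\lceil\Phi\theta\rceil$ with $F(\theta)=\theta$.

A *schedule* is a sequence of inputs $(\alpha,K,T)$ with $\alpha\to0$, $\alpha K\to\infty$ and $T\to\infty$. The first three terms in CCM's bound vanish along every schedule. Their theorem would therefore give

$$\limsup\ \mathbb E\|\hat Q_T-Q^*\|_\infty\le r\,\mathcal E_{\rm approx}.\tag{2}$$

### 3.2 Main Results

We say that the algorithm *collapses* if $\|\hat Q_T-Q^*\|_\infty=2r$ and every policy greedy for $\hat Q_T$ loses at least $0.99r$ at some state. When $\rho=r$, no larger error is possible.

**Theorem 3.1.** *Let $\rho=r$, $\gamma\in(0,1)$ and $p\in(0,1/2]$.*

1. *If $\gamma^2\le p$, then $\mathbb E\|\hat Q_T-Q^*\|_\infty\to0$ along every schedule, on every complete instance with $\min_{s,a}\pi_b(a|s)\ge p$.*
2. *If $\gamma^2>p$, there are two-action instances $\mathcal M_\eta$, $\eta\in[0,1/2]$, with $\pi_b=(1-p,p)$, which differ only in their rewards. The instance $\mathcal M_0$ is complete, $\mathcal E_{\rm approx}(\mathcal M_\eta)=O(\eta)$, and the following hold.*
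   - *(a) On $\mathcal M_0$, the probability of collapse tends to one along every schedule with $K\ge\log(1/\alpha)/(\lambda\alpha)$ and $T/\log(1/\alpha)\to\infty$.*
   - *(b) For each fixed $\eta>0$, the probability of collapse on $\mathcal M_\eta$ tends to one along every schedule.*
   - *(c) On $\mathcal M_0$, Eq. (1) is solved both by $Q^*$ and by a vector at distance $2r$ from $Q^*$. For $\eta>0$, every solution is at distance $2r$ from $Q^*$.*

**Remark.** CCM's proof applies the definition of $\mathcal E_{\rm approx}$ to $\lceil\Phi\hat\theta_t\rceil$, which need not lie in $\mathcal W$. That step becomes valid if the supremum is taken over the whole ball $\|Q\|_\infty\le r$, as it is written in their Appendix D.1. Theorem 3.1 shows what this change costs. Since $\|Q-Q^*\|_\infty\le r\|Q-\mathcal H(Q)\|_\infty$, part (c) forces the enlarged supremum to be at least $2$ on $\mathcal M_0$. The amended bound is thus vacuous on a complete instance, and by part (a) no sharper analysis can improve it there.

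On $\mathcal M_0$ the algorithm first learns $Q^*$ and then loses it. Indeed, $\Phi F^T(0)=\mathcal H^T(0)$. For $K$ as in (a), Lemma A.1 and the Lipschitz property give $\mathbb E\|\hat\theta_T-F^T(0)\|\le C^T\sqrt\alpha$, so the error tends to zero when $T=o(\log(1/\alpha))$. Part (b) shows that an arbitrarily small change in the rewards removes this way out. In particular, the right side of (2) cannot be replaced by any function of $\mathcal E_{\rm approx}$ that tends to zero with it, whichever schedule is used.

In $\mathcal M_0$ the function $Q^*$ touches the truncation level, which suggests raising the level. We next show that this does not restore (2).

**Theorem 3.2.** *Let $\gamma\in(0,1)$ and $r\le\rho<\infty$. There is a complete instance with seven states, two actions and five features that has the following properties under $\pi_b=(1-p,p)$, $p\in(0,1/2]$. The state chain does not depend on $p$, the eigenvalue $\lambda$ is bounded below uniformly in $p$, and*

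$$\mathbb P\big(\|\hat Q_T-Q^*\|_\infty\ge2\rho/3\big)\to1$$

*along every schedule with $\alpha\log T\to\infty$, provided that $p$ is chosen with $pKT\to0$.*

This failure is much slower than that of Theorem 3.1, and it uses a very rare action. It nevertheless rules out a bound of CCM's form at every finite level, because such a bound holds for all $T$ and depends on $\pi_b$ only through $\lambda$, the mixing time and $\mathcal E_{\rm approx}$.

The remaining option is not to truncate.

**Theorem 3.3.** *Let $\rho=\infty$ and $\mathcal E_c=\gamma/(1+\gamma)$.*

1. *If $\mathcal E=\mathcal E_{\rm approx}<\mathcal E_c$, then along every schedule*
$$\limsup\ \mathbb E\|\hat Q_T-Q^*\|_\infty\le\frac{\mathcal E\,(r+\mathcal E/\gamma)}{1-\mathcal E/\mathcal E_c}.$$
2. *For every $\mathcal E'>\mathcal E_c$, there is an instance with $\mathcal E_{\rm approx}<\mathcal E'$ on which $\mathbb E\|\hat Q_T-Q^*\|_\infty\to\infty$ along every schedule.*

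For small $\mathcal E$, the first bound is $(1+O(\mathcal E/\gamma))\,r\mathcal E$. So (2) holds to first order for the *untruncated* algorithm. That algorithm is consistent on $\mathcal M_0$ and has error $O(\eta)$ on $\mathcal M_\eta$ as $\eta\to0$.

Conversely, the constant guess $r/2$ always has error at most $r/2$, and $r\mathcal E_c=r/2-1/(2+2\gamma)$. Hence, whenever truncation is needed to prevent divergence, the right side of (2) improves on that trivial bound by less than $1/2$.

## 4. The Reason that Truncation Destabilizes $Q$-Learning

**Summary.** Section 4.1 shows that truncation can separate two transition laws that no linear $Q$-function separates. Section 4.2 amplifies this discrepancy and feeds it back. Section 4.3 describes the resulting dynamics.

### 4.1 Truncation Creates a Spurious Signal

**Example 4.1.** The states are $h,u_+,u_-,b_0,b_1,c_0,c_1$. Actions $0$ and $1$ have identical rewards and transitions.

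- From $h$ the chain stays with probability $1/2$ and moves to each of $u_\pm$ with probability $1/4$.
- From $u_+$ it moves uniformly to $\{b_0,c_1\}$, and from $u_-$ uniformly to $\{c_0,b_1\}$.
- From $b_i$ and $c_i$ it returns to $h$.

The reward is $1$ at $b_0,b_1$ and $0$ elsewhere. For $\theta=(x_h,x_+,x_-,x_b,x_c)$, let $Q_\theta$ equal $x_h$ at $h$, $x_\pm$ at $u_\pm$, $x_b$ at $b_i$, and $x_c$ at $c_i$. The only exception is that $y=G(x_+-x_-)$ is added at $(b_1,1)$ and $(c_1,1)$, where $G$ is a large constant.

The backups of $Q_\theta$ at $u_+$ and $u_-$ both equal $\gamma(x_b+x_c+y_+)/2$. Thus $\mathcal H(Q_\theta)$ is an element of $\mathcal W$ with $y=0$, and the instance is complete. After truncation, for $0\le x_c\le x_b\le\rho$, the two backups differ by

$$\frac\gamma2\Big[(x_b-x_c)-\big(\lceil x_b+y_+\rceil_\rho-\lceil x_c+y_+\rceil_\rho\big)\Big].\tag{3}$$

This is nonnegative, and it equals $\gamma(x_b-x_c)/2$ when $y\ge\rho$. If action $1$ is rare, the regression multiplies this difference by about $G$, so a large $y$ reproduces itself. This is the instance in Theorem 3.2.

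### 4.2 Amplification under an Exploratory Behavior Policy

When $p$ is not small, one step cannot provide a large gain, so we use a chain of length $L$. Its far end has probability of order $p^L$, which lets least squares extrapolate to it with gain of order $p^{-L/2}$. Bellman backups then carry the signal back, losing a factor close to $\gamma$ per step. The gain of the loop is roughly $(\gamma/\sqrt p)^L$.

**Example 4.2 (the instances $\mathcal M_\eta$).** Let $\gamma^2>p$. Fix $q,w\in(0,1)$ so small that

$$\bar\gamma:=\gamma(1-q)>(1+w)\sqrt p,\qquad m:=\frac1{1-\bar\gamma}\ge0.99r .$$

The states are $h,f,u_+,u_-$ and $b_i,c_i$ for $0\le i\le L$. Action $1$ has probability $p$. The parameter is $\theta=(x_b,x_c,x_h,x_u,y_1,\dots,y_L)$.

From every pair, the next state is $h$ with probability $q$. Otherwise it is drawn according to the table, in which $1\le i\le L$, $b_{L+1}=b_0$ and $c_{L+1}=c_0$.

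| Pair | Reward | $Q_\theta$ | Next state |
|---|---|---|---|
| $(b_0,\cdot),(b_i,0),(h,1)$ | $1$ | $x_b$ | $b_0$ |
| $(c_0,\cdot),(c_i,0),(f,0)$ | $0$ | $x_c$ | $c_0$ |
| $(b_i,1)$ | $1$ | $x_b+y_i$ | $b_{i+1}$ |
| $(c_i,1)$ | $0$ | $x_c+y_i$ | $c_{i+1}$ |
| $(u_+,\cdot)$ | $\frac12+\eta$ | $x_u+\sigma y_L$ | $b_0,c_1,c_2$ w.p. $\frac12,\frac14,\frac14$ |
| $(u_-,\cdot)$ | $\frac12-\eta$ | $x_u-\sigma y_L$ | $c_0,b_1,b_2$ w.p. $\frac12,\frac14,\frac14$ |
| $(f,1)$ | $1$ | $x_b-By_L$ | $b_0$ |
| $(h,0)$ | $0$ | $x_h$ | $u_+,u_-,c_1,c_2,f$ w.p. $w\zeta,w\zeta,\zeta,\zeta,\zeta^2$; else $c_0$ |

Here $\sigma>0$ is defined by

$$\sigma^2=\frac{p\,(\mu(b_L)+\mu(c_L))}{\mu(u_+)+\mu(u_-)}.$$

We will choose $L\ge3$, then $B>0$, and finally $\zeta\in(0,1/5]$. The features are independent. Assumption 2.1 holds because every state is reachable from $h$, and every state, including $h$, can move to $h$.

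**Lemma 4.1.**

1. *$\mathcal M_0$ is complete, and $\mathcal E_{\rm approx}(\mathcal M_\eta)=O(\eta)$.*
2. *The optimal parameter $\theta^*$ of $\mathcal M_0$ has $x_b^*=r$, $x_c^*=r-m\ge0$ and $y^*=0$. For every $\eta$, we have $Q^*(f,1)=r$ and $Q^*(f,0)=r-m$.*
3. *The ratio $\omega=\mu(b_i)/(\mu(b_i)+\mu(c_i))$ is the same for all $1\le i\le L$. Neither $\omega$ nor $\sigma$ depends on $B$ or $\zeta$. Moreover, $1-\omega\ge1/(1+w)$ and $\sigma^2\le2p^{L-1}/w$.*

### 4.3 The Dynamics of the Outer Loop

Let $\mathbf A$ be the $L\times L$ matrix whose nonzero entries are

$$\mathbf A_{i,i+1}=\bar\gamma(1-\omega)\quad(i<L),\qquad\mathbf A_{L,1}=\mathbf A_{L,2}=\frac{\bar\gamma}{16\sigma}.$$

Its graph is strongly connected and has cycles of lengths $L$ and $L-1$, so $\mathbf A$ is primitive. The product of its entries along the longer cycle is at least

$$\frac{\bar\gamma\sqrt w}{16\sqrt2}\left(\frac{\bar\gamma}{(1+w)\sqrt p}\right)^{L-1}.$$

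Fix $L$ so that this exceeds $1$. Then the Perron root $\kappa$ of $\mathbf A$ exceeds $1$. This is the only use of $\gamma^2>p$.

In the analysis of Example 4.2 we take $\rho=r$, and $\theta^*,V^*$ always refer to $\mathcal M_0$. Define

$$\beta(\theta)=\max_{j\in\{b,c,h\}}|x_j-x_j^*|,\qquad\delta(\theta)=\|V_\theta-V^*\|_\infty\le2r,\qquad g(y)_i=\min\{(y_i)_+,m\}.$$

Primes denote values at $\theta'=F(\theta)$, and $e_i$ is the unit vector of the coordinate $y_i$.

**Lemma 4.2.** *There are positive constants $C_*$, independent of $B$ and $\zeta$, and $C_B$, independent of $\zeta$, such that for all small $\zeta$ and all $\theta,\eta$,*

$$\beta'\le\gamma\beta+C_B\zeta(\delta+\eta),\tag{4}$$

$$\Big\|y'-\mathbf Ag(y)-\frac{\eta}{2\sigma}e_L\Big\|_\infty\le C_*\beta+C_B\zeta(\delta+\eta),\tag{5}$$

$$\delta'+\|\theta'-\theta^*\|_2\le C_B\big(\beta+\|g(y)\|_\infty+\eta+\zeta\delta\big).\tag{6}$$

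Thus the signal approximately follows $y\mapsto\mathbf Ag(y)$, which expands until it saturates. The next proposition turns this into a global statement.

**Proposition 4.1.** *One can choose $B$ and $\zeta$, Lipschitz functions $Z$ and $N\ge0$, a nonempty closed convex set $\mathcal T$, and constants $\kappa_1\in(1,2]$, $\gamma_2\in(0,1)$, $z_*,C>0$ and $n_1\in\mathbb N$, such that the following hold for all $\eta\in[0,1/2]$.*

1. *If $Z\ge0$, then $Z'\ge\min\{\kappa_1Z,2z_*\}$.*
2. *$F(\mathcal T)\subseteq\mathcal T$, and $Z(\theta)\ge z_*$ implies $F^{n_1}(\theta)\in\mathcal T$. On $\mathcal T$ we have $Q_\theta(f,1)\le-r-1$ and $Q_\theta(f,0)\ge-1/2$.*
3. *If $\eta>0$, then $F^n(\mathbb R^d)\subseteq\mathcal T$ for some $n=n(\eta)$.*
4. *If $\eta=0$, then $N'\le\gamma_2N+CZ_+$ and $\delta+\|\theta'-\theta^*\|_2\le C(N+Z_+)$. Also, $Z(\theta^*+se_1)\ge s/C$ for all small $s\ge0$.*

For $\eta>0$, the rewards start the instability. For $\eta=0$, the sampling noise does.

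## 5. Conclusion and Future Work

Truncation never increases the error of the vector to which it is applied. It can, however, move that vector out of the subspace on which backups are exact, and the next regression can amplify the difference. For CCM's algorithm, this can destroy convergence under completeness exactly when $\gamma^2>p$.

Our lower bounds use CCM's $\ell_\infty$ criterion, and the state at which the error is maximal is rarely visited. We have not optimized the size or conditioning of Example 4.2. Two questions remain open: the exact threshold in $p$ at levels $\rho>r$, and the largest error that truncation can cause in $\|\cdot\|_D$.

## Appendix A. Proof of Theorem 3.1

Lemmas 4.1 and 4.2 are proved in Appendix B.

### A.1 Analysis of the Outer Loop (Proof of Proposition 4.1)

Let $\ell$ and $v$ be the positive left and right Perron vectors of $\mathbf A$, scaled so that $\sum_i\ell_i=1$ and $\max_iv_i=m$. Set

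$$B=\frac{2r+2}{v_L},\qquad m_0=m\min_i\ell_i,\qquad\chi=\frac{\ell_L}{8\sigma},\qquad\kappa_1=\min\Big\{\frac{1+\kappa}2,2\Big\},$$

$$\gamma_1=\frac{1+\gamma}2,\qquad\gamma_2=\frac{1+\gamma_1}2,\qquad\Lambda=\frac{C_*}{1-\gamma_1},\qquad z_*=\frac{(1-\gamma_1)m_0}4 .$$

None of these depends on $\zeta$ or $\eta$. We will impose finitely many upper bounds on $\zeta$, all independent of $\eta$. Define

$$M=\min\{\ell^\top y_+,m_0\},\qquad N=\beta+\sqrt\zeta\,\delta,\qquad Z=M-\Lambda N .$$

**Drift inequalities.** According to whether or not some $y_i$ exceeds $m$, one checks that $\ell^\top g(y)\ge M$ and $\|g(y)\|_\infty\le M/\min_i\ell_i$. For small $\zeta$, Eq. (5) and $\ell^\top\mathbf A=\kappa\ell^\top$ therefore give

$$M'\ge\min\{\kappa M+2\chi\eta-C_*N,\ m_0\}.$$

Eqs. (4) and (6) give, for some $\varepsilon=O(\sqrt\zeta)$,

$$N'\le\gamma_1N+\varepsilon(M+\eta)\le\gamma_2N+\varepsilon(Z+\eta).\tag{7}$$

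The second inequality uses $M=Z+\Lambda N$ and $\varepsilon\Lambda\le\gamma_2-\gamma_1$. Since $C_*+\gamma_1\Lambda=\Lambda$ and $M\le m_0$, we obtain for small $\zeta$

$$Z'\ge\min\{\kappa_1M+\chi\eta-\Lambda N,\ \ m_0-\gamma_1\Lambda N-2z_*\}.\tag{8}$$

**Part 1.** If $Z\ge0$, then $\Lambda N\le m_0$. The two terms in (8) are then at least $\kappa_1Z$ and $2z_*$, respectively.

**Part 2.** Let

$$\beta_0=\min\Big\{\frac12,\frac{(\kappa-1)\min_iv_i}{2C_*}\Big\},\qquad\mathcal T=\{\theta:\beta\le\beta_0,\ y\ge v\}.$$

On $\mathcal T$ we have $\mathbf Ag(y)\ge\kappa v$, so (4) and (5) give $F(\mathcal T)\subseteq\mathcal T$ for small $\zeta$. We also have $x_b-By_L\le r+\frac12-(2r+2)$ and $x_c\ge-\frac12$ there.

The map $\mathcal G(y)=\mathbf Ag(y)$ is monotone and Lipschitz, and it depends only on $y_+$. The vector $\mathcal G^n(z_*e_j)$ has the same support as $\mathbf A^ne_j$, so it is positive for large $n$. Moreover, $y\ge sv$ with $s>0$ implies $\mathcal G(y)\ge\kappa\min\{s,1\}v$. Hence there is $n_0$, independent of $\zeta$, such that $\mathcal G^{n_0}(y)\ge\kappa v$ whenever $\max_jy_j\ge z_*$.

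Now suppose $Z(\theta)\ge z_*$. By Part 1, $Z\ge z_*$ along the entire orbit, and so $\max_jy_j\ge z_*$ along it. Initially $\beta\le m_0/\Lambda$. By (4), after a number of steps independent of $\theta$, we have $\beta=O(\zeta)$ permanently. From then on, (5) gives $y'\ge\mathcal G(y)-O(\zeta)\mathbf 1$. After $n_0$ more steps, $y\ge\kappa v-O(\zeta)\mathbf 1$. For small $\zeta$, the orbit is then in $\mathcal T$.

**Part 3.** Let $\eta>0$, and suppose that $Z\le0$ along an entire orbit. By (7), for small $\zeta$,

$$\limsup\Lambda N\le\frac{\Lambda\varepsilon\eta}{1-\gamma_2}\le\frac\eta2\min\{\chi,m_0\}.$$

Both terms in (8) are then eventually positive, a contradiction. By Part 1, the open sets $\{\theta:Z(F^n(\theta))>z_*\}$ therefore increase with $n$ and cover $\mathbb R^d$. One of them contains the compact closure of $F(\mathbb R^d)$. Part 2 completes the argument.

**Part 4.** The first inequality follows from (7). The second follows from (6), $\delta\le N/\sqrt\zeta$ and $M\le Z_++\Lambda N$. Finally, $Z(\theta^*+se_1)=(\ell_1-\Lambda\sqrt\zeta)s$ for $0\le s\le m_0$, and the coefficient is positive for small $\zeta$. ∎

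### A.2 Analysis of the Inner Loop

From now on, $C$ and $c$ denote positive constants that depend on the instance but not on $(\alpha,K,T)$. The next lemma uses the standard Poisson equation method. We include its proof because we need uniformity in the target.

**Lemma A.1.** *Fix any instance. Run the inner loop from any state, with an arbitrary $V\in\mathbb R^{\mathcal S}$ in place of $V_{\hat\theta_t}$.*

1. *For all small $\alpha$ and all $K$,*
$$\|\theta_K-\theta[V]\|_{L^2}\le C(1+\|V\|_\infty)\big(\sqrt\alpha+e^{-\lambda\alpha K}\big).$$
2. *Suppose that $Q^*\in\mathcal W$. Along any sequence with $\alpha\to0$, $e^{-\lambda\alpha K}=o(\sqrt\alpha)$ and $V\to V^*$, the vector $(\theta_K-\theta[V])/\sqrt\alpha$ converges in law to $\mathcal N(0,\Gamma)$. Here*
$$\Gamma=\int_0^\infty e^{-s\Sigma}\,\Omega\,e^{-s\Sigma}\,ds,$$
*and $\Omega$ is the stationary mean of $\Omega(s,a)=\gamma^2\,\mathrm{Var}\big(V^*(S')\mid s,a\big)\,\phi(s,a)\phi(s,a)^\top$.*

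*Proof.* The triples $Y_k=(S_k,A_k,S_{k+1})$ form a finite irreducible chain, with kernel $P_Y$. Let $\Psi=I-\alpha\Sigma$, so that $\|\Psi\|_2\le e^{-\lambda\alpha}$ for small $\alpha$.

Let $X$ be a matrix-valued function with stationary mean zero, and let $U_k$ be a function of $Y_0,\dots,Y_k$. We claim that

$$\begin{aligned}\Big\|\alpha\sum_{k<n}\Psi^{n-1-k}X(Y_k)U_k\Big\|_{L^2}\le C\|X\|_\infty\Big[&\alpha\Big(\sum_{k<n}e^{-2\lambda\alpha(n-1-k)}\|U_k\|_{L^2}^2\Big)^{1/2}\\&+\alpha\max_{k<n}\|U_k\|_{L^2}+\max_{1\le k<n}\|U_k-U_{k-1}\|_{L^2}\Big].\end{aligned}\tag{9}$$

To see this, solve $X=\hat X-P_Y\hat X$ with $\|\hat X\|_\infty\le C\|X\|_\infty$, and write

$$X(Y_k)=[\hat X(Y_{k+1})-P_Y\hat X(Y_k)]+[\hat X(Y_k)-\hat X(Y_{k+1})].$$

The first bracket is a martingale difference and gives the first term of (9). Summing the second bracket by parts leaves two boundary terms and

$$\alpha\sum_{k=1}^{n-1}\Psi^{n-1-k}\big[\hat X(Y_k)(U_k-U_{k-1})+\alpha\Sigma\hat X(Y_k)U_{k-1}\big].$$

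Since $\alpha\sum_j\|\Psi^j\|_2\le C$, this proves (9).

*Part 1.* Let $\Delta_k=\theta_k-\theta[V]$. The functions

$$W_V=\phi\,\big(\mathcal R+\gamma V(s')-\phi^\top\theta[V]\big),\qquad\Xi=\Sigma-\phi\phi^\top$$

have stationary mean zero, and

$$\Delta_n=\Psi^n\Delta_0+\alpha\sum_{k<n}\Psi^{n-1-k}\big[W_V(Y_k)+\Xi(Y_k)\Delta_k\big].\tag{10}$$

Put $\bar V=1+\|V\|_\infty$. Then $\|\Delta_0\|+\|W_V\|_\infty\le C\bar V$ and $\|\Delta_{k+1}-\Delta_k\|\le C\alpha(\bar V+\|\Delta_k\|)$. Applying (9) to both sums in (10) yields

$$\|\Delta_n\|_{L^2}\le C\bar Ve^{-\lambda\alpha n}+C\sqrt\alpha\Big(\bar V+\max_{k<n}\|\Delta_k\|_{L^2}\Big).$$

For small $\alpha$, induction gives $\sup_n\|\Delta_n\|_{L^2}\le C\bar V$. Substituting this back proves Part 1.

*Part 2.* Take $n=K$ in (10). The initial term is $o(\sqrt\alpha)$. By (9) and Part 1, the sum containing $\Xi$ has $L^2$ norm $O(\alpha+\alpha\sqrt Ke^{-\lambda\alpha K})$, which is $o(\sqrt\alpha)$ since $\alpha K\to\infty$. By (9) again, replacing $W_V$ with $W_{V^*}$ costs $O(\sqrt\alpha\|V-V^*\|_\infty)$. As $\Phi\theta[V^*]=Q^*$, we get

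$$\frac{\Delta_K}{\sqrt\alpha}=\gamma\sqrt\alpha\sum_{k<K}\Psi^{K-1-k}\phi(S_k,A_k)\big[V^*(S_{k+1})-PV^*(S_k,A_k)\big]+o_{L^2}(1).$$

The summands are martingale differences of size $O(\sqrt\alpha)$. Their conditional covariances add up to $\alpha\sum_k\Psi^{K-1-k}\Omega(S_k,A_k)\Psi^{K-1-k}$. Correlations of the chain decay geometrically, so replacing $\Omega(S_k,A_k)$ with $\Omega$ changes this sum by $O(\sqrt\alpha)$ in $L^2$. The resulting deterministic sum tends to $\Gamma$.

The martingale central limit theorem states that uniformly vanishing increments, together with convergence in probability of the summed conditional covariances to a constant $\Gamma$, imply convergence to $\mathcal N(0,\Gamma)$ (Hall and Heyde, 1980, Corollary 3.1, applied to each linear functional). ∎

### A.3 Putting Together

Write $\hat\theta_{t+1}=F(\hat\theta_t)+\xi_t$. The targets are bounded by $r$, so Lemma A.1 controls $\xi_t$ conditionally on any past. Since $F$ is Lipschitz, for each fixed $n$ and along every schedule,

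$$\hat\theta_T-F^n(\hat\theta_{T-n})\to0\quad\text{in }L^2.\tag{11}$$

**Part 1.** For $Q\in\mathcal W$, we use $Q^*\in\mathcal W$, Jensen's inequality and stationarity to get

$$\begin{aligned}\|\mathrm{Proj}\,\mathcal H(\lceil Q\rceil)-Q^*\|_D^2&\le\gamma^2\sum_s\mu(s)\max_a\big(\lceil Q\rceil-Q^*\big)(s,a)^2\\&\le\frac{\gamma^2}p\|\lceil Q\rceil-Q^*\|_D^2\le\|Q-Q^*\|_D^2 .\end{aligned}$$

The last inequality is strict if $\lceil Q\rceil\ne Q$. Thus $\|\Phi F^n(\theta)-Q^*\|_D$ decreases to a limit.

Along the orbit of any limit point of $F^n(\theta)$, the distance is constant and equal to this limit. Truncation is therefore never active on that orbit. By completeness the orbit is value iteration, so the limit is zero. Dini's theorem makes the convergence uniform on the compact closure of $F(\mathbb R^d)$, and (11) finishes the proof.

**Parts 2(b) and 2(c).** Suppose that $\Phi\hat\theta_T$ is within $1/2$ of $\Phi\mathcal T$ in $\ell_\infty$. By Proposition 4.1(2),

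$$\hat Q_T(f,1)=-r<\hat Q_T(f,0).$$

By Lemma 4.1(2), the error is then $2r$, and a greedy policy loses at least $m\ge0.99r$ at $f$. So Proposition 4.1(3) and (11) prove (b).

The bounded continuous map $F$ preserves the closed convex set $\mathcal T$, so it has a fixed point there by Brouwer's theorem. For $\eta=0$, the point $\theta^*$ is another fixed point. For $\eta>0$, every fixed point lies in $\mathcal T$ by Proposition 4.1(3). This proves (c).

**Part 2(a).** Now $\eta=0$ and $e^{-\lambda\alpha K}=O(\alpha)$, so $\mathbb E[\|\xi_t\|^2\mid\text{past}]\le C\alpha$. Write $Z_t=Z(\hat\theta_t)$ and $N_t=N(\hat\theta_t)$.

*Step 1: the noise is nondegenerate.* The variance of $V^*(S')$ is positive at all pairs with state $c_i$ or $u_\pm$, and at $(h,0)$. The features of these pairs span all coordinates except $x_b$. Hence $\ker\Omega$ is contained in the $x_b$-axis.

If $z^\top\Gamma z=0$, then $e^{-s\Sigma}z\in\ker\Omega$ for all $s\ge0$, so both $z$ and $\Sigma z$ lie on that axis. The $(y_1,x_b)$ entry of $\Sigma$ is $p\mu(b_1)>0$, which forces $z=0$. Thus $\Gamma$ is positive definite.

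*Step 2: a signal of order $\sqrt\alpha$ grows.* Let $\kappa_2=(1+\kappa_1)/2$ and $0<z\le z_*$. By Proposition 4.1(1) and Chebyshev's inequality, on the event $\{Z_t\ge z\}$,

$$\mathbb P(Z_{t+1}<\kappa_2z\mid\text{past})\le C\alpha/z^2.\tag{12}$$

Apply this at the successive levels $z=\kappa_2^j\nu\sqrt\alpha$ below $z_*$. The failure probabilities sum to at most $C/\nu^2$. Fix $\nu$ so that this is at most $1/2$. Starting from $Z\ge\nu\sqrt\alpha$, the process then reaches $\{Z\ge z_*\}$ in $O(\log(1/\alpha))$ steps with probability at least $1/2$.

*Step 3: such a signal appears from any starting point.* Start from any parameter and state, and let $\tau$ be the first $t\ge1$ with $Z_t\ge\nu\sqrt\alpha$. We have $\mathbb EN_1\le C$ because $F$ is bounded. Proposition 4.1(4) gives

$$\mathbb E[N_{t+1};\tau>t+1]\le\gamma_2\,\mathbb E[N_t;\tau>t]+C\sqrt\alpha .$$

By Markov's inequality, there is $n=O(\log(1/\alpha))$ such that, with probability at least $1/2$, either $\tau\le n$, or $\tau>n$ and $N_n\le C\sqrt\alpha$.

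In the latter case, Proposition 4.1(4) gives

$$\delta(\hat\theta_n)+\|F(\hat\theta_n)-\theta^*\|\le C\sqrt\alpha .$$

By its last assertion and the Lipschitz property of $Z$, there is a constant $\nu'$ such that $\|\xi_n/\sqrt\alpha-\nu'e_1\|<1$ implies $Z_{n+1}\ge\nu\sqrt\alpha$. By Lemma A.1(2) and Step 1, this event has conditional probability at least $c$ for small $\alpha$. The bound is uniform, since that lemma holds along arbitrary sequences of initial states and targets $V\to V^*$. Hence $\mathbb P(\tau\le n+1)\ge c/2$.

*Step 4: conclusion.* By Steps 2 and 3 and the strong Markov property, there is $n_\alpha=O(\log(1/\alpha))$ such that each block of $n_\alpha$ outer iterations hits $\{Z\ge z_*\}$ with conditional probability at least $c$. By (12), each later step leaves this set with probability at most $C\alpha$.

Choose $j\to\infty$ with $jn_\alpha+n_1\le T$ and $jn_\alpha\alpha\to0$. Using the $j$ blocks that end at time $T-n_1$, we get

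$$\mathbb P(Z_{T-n_1}<z_*)\le(1-c)^j+Cjn_\alpha\alpha\to0 .$$

Proposition 4.1(2) and (11) now give collapse, as in part (b). ∎

## Appendix B. Proof of the Technical Results in Section 4

### B.1 Proof of Lemma 4.1

*Part 1.* Let $\eta=0$. The untruncated maxima of $Q_\theta$ at $b_i$ and $c_i$, for $i\ge1$, are $x_b+(y_i)_+$ and $x_c+(y_i)_+$. Both transition laws listed for $u_\pm$ therefore give the mean

$$\frac{x_b+x_c}2+\frac{(y_1)_++(y_2)_+}4 .$$

It follows that $\mathcal H(Q_\theta)=Q_{\tilde\theta}$, where $\tilde x_b,\tilde x_c,\tilde x_h,\tilde x_u$ are the backups at $b_0$, $c_0$, $(h,0)$ and $u_\pm$, and where $\tilde y_i=\bar\gamma(y_{i+1})_+$ for $i<L$ and $\tilde y_L=0$.

For general $\eta$, the backup changes by $\eta(\mathbf 1_{u_+}-\mathbf 1_{u_-})$. If $\|Q\|_\infty\le r$, then $\|\mathcal H(Q)\|_\infty\le r$, so truncation cannot increase the distance to $\mathcal H(Q)$. Hence

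$$\mathcal E_{\rm approx}\le\eta\,\|(\mathrm{Proj}-I)(\mathbf 1_{u_+}-\mathbf 1_{u_-})\|_\infty .$$

*Part 2.* From $h$, $f$ and each $b_i$, always taking action $1$ earns reward $1$ forever. From $c_i$, every policy earns $0$ until it reaches $h$, and so loses $\sum_{k\ge0}\bar\gamma^k=m$. The stated values follow.

*Part 3.* We have $\mu(h)=q$. Put $\bar q=q(1-p)(1-q)$ and $\bar p=p(1-q)$. The balance equations give

$$\mu(u_\pm)=\bar qw\zeta,\qquad\mu(f)=\bar q\zeta^2,\qquad\mu(b_1)=\tfrac14(1-q)\bar qw\zeta,\qquad\mu(c_1)=\mu(b_1)+\bar q\zeta,$$

$$\big(\mu(b_i),\mu(c_i)\big)=\bar p^{\,i-2}(1+\bar p)\big(\mu(b_1),\mu(c_1)\big)\qquad(2\le i\le L).$$

The claims follow from $\mu(b_1)\le w\mu(c_1)$, $\mu(b_1)+\mu(c_1)\le\frac32\bar q\zeta$ and $1+\bar p\le\frac32$. ∎

### B.2 Proof of Lemma 4.2

Let $\Delta=\theta'-\theta^*$ and

$$\psi=\gamma P(V_\theta-V^*)+\eta(\mathbf 1_{u_+}-\mathbf 1_{u_-}).$$

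Then $\Sigma\Delta=\Phi^\top D\psi$ and $\|\psi\|_\infty\le\delta+\eta$. Let $\psi_b$ and $\psi_c$ be the common values of $\psi$ on the first and second rows of the table, and let $\psi_\pm$ be its values at $u_\pm$. Note that $\psi(b_L,1)=\psi_b$ and $\psi(c_L,1)=\psi_c$.

The masses of $h,b_0,c_0$ are bounded below as $\zeta\to0$. The mass of $f$ is proportional to $\zeta^2$, and all other masses are proportional to $\zeta$. Divide each normal equation by its leading mass. Using $\mu(u_+)=\mu(u_-)$ and the definition of $\sigma$, we obtain

$$\Delta_b\approx\psi_b,\qquad\Delta_c\approx\psi_c,\qquad\Delta_h=\psi(h,0),\qquad\Delta_u=\tfrac12(\psi_++\psi_-),$$

$$y_i'+\omega\Delta_b+(1-\omega)\Delta_c=\omega\psi(b_i,1)+(1-\omega)\psi(c_i,1)\qquad(i<L),$$

$$2y_L'+\omega\Delta_b+(1-\omega)\Delta_c\approx\omega\psi_b+(1-\omega)\psi_c+\frac{\psi_+-\psi_-}{2\sigma}.$$

Here $\approx$ hides an error of at most $C_B\zeta(\|\Delta\|_\infty+\|\psi\|_\infty)$. The leading system is triangular and invertible. For small $\zeta$ it follows that $\|\Delta\|_\infty\le C_B\|\psi\|_\infty$. After enlarging $C_B$, all hidden errors are at most $C_B\zeta(\delta+\eta)$.

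At $h,b_0,c_0$ we have $|V_\theta-V^*|\le\beta$. Thus $|\psi_b|,|\psi_c|\le\gamma\beta$ and $|\psi(h,0)|\le\gamma\beta+5\zeta\delta$, which proves (4).

Next let $J_i^b=V_\theta(b_i)-V_\theta(b_0)$ and $J_i^c=V_\theta(c_i)-V_\theta(c_0)$. Since $V^*$ is constant on the $b_i$ and on the $c_i$, the equations above become

$$y_i'\approx\bar\gamma\big(\omega J_{i+1}^b+(1-\omega)J_{i+1}^c\big)\quad(i<L),\qquad y_L'\approx\frac\eta{2\sigma}+\frac{\bar\gamma}{16\sigma}\sum_{i=1}^2\big(J_i^c-J_i^b\big).$$

When $x_b=r$ and $x_c=r-m$, we have $J_i^b=0$ and $J_i^c=g(y)_i$. In general these identities hold up to $2\beta$, because truncation is $1$-Lipschitz. This proves (5), with $C_*$ depending only on $\sigma$.

Finally, $|\psi_\pm|\le\beta+\|g(y)\|_\infty+\eta$, which bounds $\Delta_u$. Together with (4), (5) and $\delta'\le\|\Phi\Delta\|_\infty$, this proves (6). ∎

## Appendix C. Proof of Theorem 3.2

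We use Example 4.1. Choose $G$ so large that $\epsilon=\rho/G$ satisfies

$$\epsilon\le\frac\gamma{16},\qquad\frac{17\epsilon}\gamma<\frac{\gamma^2}{64\rho^2}.\tag{13}$$

The state chain does not depend on the actions. The features of action $0$ are the five unit vectors, so $\lambda\ge\frac12\min_s\mu(s)$ for every $p\le1/2$.

With probability at least $1-pKT$, action $1$ is never taken. By coupling, it suffices to analyze the process that always takes action $0$. All inequalities below hold sufficiently far along the schedule.

In this process, a coordinate updated $n$ times in an inner loop ends at $\sum_{i=1}^n\alpha(1-\alpha)^{n-i}t_i$, where the $t_i$ are its targets. Since $1+\gamma\rho\le\rho$, all targets and coordinates lie in $[0,\rho]$. The squared weights sum to at most $\alpha$.

Call $\theta$ *regular* if $x_b-x_c\ge1/2$. Call it *trapped* if, in addition, $x_+-x_-\ge\epsilon$, that is, $y\ge\rho$.

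**Regularity.** Each block of six steps updates any given coordinate with conditional probability bounded below. By Azuma's inequality, every coordinate is updated at least $cK$ times, except with probability $Ce^{-cK}$. We have $\rho(1-\alpha)^{cK}\le\epsilon$. The targets of $x_b$ and $x_c$ are constants that differ by $1$. So the new parameter is regular on this event, whatever the old one was.

For the next two estimates, condition on the trajectory with $b_0,b_1,c_0,c_1$ merged into one symbol. Consider merged trajectories that visit each of $u_\pm$ at least $cK$ times. The successors of these visits are then determined by independent fair coins.

**Leaving the trap.** Suppose that the old parameter is trapped. By (3), the new value of $x_+-x_-$ has conditional mean at least $\gamma/4-\epsilon\ge\epsilon+\gamma/8$. By Hoeffding's inequality, the new parameter fails to be trapped with probability at most

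$$e^{-\gamma^2/(64\rho^2\alpha)}+Ce^{-cK}\le\pi_{\rm out}:=2e^{-\gamma^2/(64\rho^2\alpha)}.$$

**Entering the trap.** Suppose that the old parameter is regular. Let $n$ be the least integer with $n\ge12\epsilon/(\gamma\alpha)$. Then $n\le cK$ and $1-(1-\alpha)^n\ge6\epsilon/\gamma$.

With conditional probability $4^{-n}$, the last $n$ visits to $u_+$ all lead to $b_0$, and the last $n$ visits to $u_-$ all lead to $c_0$. These visits then contribute at least $3\epsilon$ to $x_+-x_-$. The earlier visits contribute an independent amount, with variance at most $2\alpha\rho^2$ and, by (3), mean at least $-\epsilon$. This amount is at least $-2\epsilon$ with probability at least $1/2$. Hence the new parameter is trapped with probability at least

$$\tfrac14\,4^{-n}-Ce^{-cK}\ge\pi_{\rm in}:=e^{-17\epsilon/(\gamma\alpha)}.$$

**Conclusion.** Let $a_t$ be the probability that $\hat\theta_t$ is not trapped. For $t\ge1$, the three estimates give $a_{t+1}\le(1-\pi_{\rm in})a_t+2\pi_{\rm out}$. Therefore

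$$a_T\le(1-\pi_{\rm in})^{T-1}+2\pi_{\rm out}/\pi_{\rm in}\to0$$

by (13) and $\alpha\log T\to\infty$. A trapped parameter gives $\hat Q_T(c_1,1)=\rho$. Rewards arrive at most every third step, so $Q^*(c_1,1)\le\gamma^3/(1-\gamma^3)\le r/3\le\rho/3$. ∎

## Appendix D. Proof of Theorem 3.3

### D.1 Stability below the Threshold

The argument uses the positive homogeneity of $\mathcal H-\mathcal R$, which also underlies the scaling properties of the inherent Bellman error in Zanette et al. (2020).

Let $s_0=r-\mathcal E/\gamma\in(0,r]$ and $\mathrm{Res}(Q)=\mathrm{Proj}\,\mathcal H(Q)-\mathcal H(Q)$. If $Q\in\mathcal W$ and $\|Q\|_\infty<s_0$, then $\|\mathcal H(Q)\|_\infty<r-\mathcal E$. Hence $\|\lceil\mathrm{Proj}\,\mathcal H(Q)\rceil\|_\infty<r$, so the truncation in the definition of $\mathcal E$ is inactive and $\|\mathrm{Res}(Q)\|_\infty\le\mathcal E$. By continuity, this also holds when $\|Q\|_\infty=s_0$.

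For $s\ge1$, homogeneity gives $\mathrm{Res}(sQ)=s\,\mathrm{Res}(Q)-(s-1)\mathrm{Res}(0)$. Thus, for every $Q\in\mathcal W$,

$$\|\mathrm{Res}(Q)\|_\infty\le\mathcal E\max\{1,\ 2\|Q\|_\infty/s_0-1\}.$$

Using $\|Q\|_\infty\le r+\|Q-Q^*\|_\infty$ and $s_0\le r$, we obtain

$$\|\mathrm{Proj}\,\mathcal H(Q)-Q^*\|_\infty\le\Big(\gamma+\frac{2\mathcal E}{s_0}\Big)\|Q-Q^*\|_\infty+\frac{\mathcal E(r+\mathcal E/\gamma)}{s_0}.$$

The first coefficient equals $1-(1-\mathcal E/\mathcal E_c)/s_0<1$. By Lemma A.1(1), sampling adds at most $o(1)(1+\|\hat Q_t-Q^*\|_\infty)$ in conditional expectation, uniformly in $t$. Iterating the inequality proves the bound.

### D.2 Divergence above the Threshold

We adapt the extrapolation mechanism of Tsitsiklis and Van Roy (1996). Take two states $s,z$ and one feature, and let action $1$ have probability $\epsilon^4$.

| Pair | Feature | Reward | Probability of moving to $s$ |
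|---|---|---|---|
| $(s,1)$ | $1$ | $1$ | $1$ |
| $(s,0)$ | $\epsilon$ | $\epsilon/(1+\gamma)$ | $\epsilon(1+\epsilon)/\gamma$ |
| $(z,\cdot)$ | $0$ | $0$ | $\epsilon$ |

For small $\epsilon$, this is an instance satisfying Assumption 2.1. With $U=\max\{\theta,\epsilon\theta\}$,

$$F(\theta)=\frac{\epsilon^2(1+\gamma U)+(1-\epsilon^4)\big(\frac1{1+\gamma}+(1+\epsilon)U\big)}{\epsilon^2+1-\epsilon^4}=a_0+a_1U,$$

where $a_0=\frac1{1+\gamma}+O(\epsilon^2)$ and $a_1=1+\epsilon+O(\epsilon^2)$.

As $\epsilon\to0$, the approximation errors at $(s,0)$ and $(z,\cdot)$ vanish uniformly over $|\theta|\le r$. Therefore

$$\mathcal E_{\rm approx}\to\max_{0\le U\le r}\Big|\min\Big\{r,\frac1{1+\gamma}+U\Big\}-1-\gamma U\Big|=\mathcal E_c .$$

Indeed, the expression inside the absolute value is piecewise linear, with values $-\mathcal E_c$, $\mathcal E_c$ and $0$ at $U=0$, $r-\frac1{1+\gamma}$ and $r$.

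Fix $\epsilon$ so small that $\mathcal E_{\rm approx}<\mathcal E'$ and $a_1>1$. For $\alpha\le1$, all iterates are nonnegative. Lemma A.1(1) then gives, uniformly in $t$,

$$\mathbb E\hat\theta_{t+1}\ge(a_0-o(1))+(a_1-o(1))\,\mathbb E\hat\theta_t .$$

Hence $\mathbb E\hat Q_T(s,1)=\mathbb E\hat\theta_T\to\infty$ along every schedule. ∎
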